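\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{On Short Proofs for the Computation Rate of All-Reduce}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In All-Reduce, $K$ nodes joined by noiseless directed links must all learn the sum of their inputs, and the computation rate is the number of sums obtained per network use. Zhou and Sun placed the best zero-error rate between a linear programming bound and a cut-set bound, and evaluated these bounds for uniform complete, cyclic, ring, and hypercube networks through tree packings designed for each topology. We give short, self-contained proofs of their results. The packings are replaced by one observation: the images of an arbitrary Reduce-and-Broadcast schedule under the symmetries of such a network can run side by side, and they fill every link at every step. The rates follow with no choice of trees, no pipelining, and no limit. A separate entropy argument shows that on these four families the rates are optimal among all zero-error codes.
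\end{abstract}

\section{Introduction}

All-Reduce is the operation by which the processors of a distributed training system add up their local vectors and all obtain the result. Zhou and Sun \cite{ZS} asked how many sums can be computed per use of a given network when arbitrary block coding is allowed. The goal of this work is to prove their results as simply as possible.

Their main result has a general part and an explicit part. The general part places the maximum rate $R^*$ between a linear programming bound $\underline R$ and a cut-set bound $\overline R$. The explicit part, which takes most of the work, evaluates the bounds. For uniform complete, cyclic, ring, and hypercube networks with $K$ nodes and $E$ directed links of unit bandwidth, its conclusions can be written as one formula,
\begin{equation}\label{eq:main}
\frac{E}{2(K-1)}\le R^*\le \frac EK .
\end{equation}
The lower bound is obtained in \cite{ZS} by designing a family of trees, counting how often each link occurs in it, pipelining each tree, sharing bandwidth among the trees, and letting the block length grow. For the $U$-dimensional hypercube the count runs over $2^U U!$ recursively defined trees.

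There are two other known routes to such rates. One is to design and analyze an algorithm for each topology. Examples are Ring-All-Reduce \cite{PY} and hypercube algorithms that run the coordinate rotations of a dimension-by-dimension procedure in parallel \cite{JH,SW}. Similarly, Faber \cite{Faber} runs the translates of one broadcast tree on a Cayley graph, after ordering the nodes so that the translates do not collide. The other route is general tree packing \cite{Blink,Forest,Dual,Yang}. In particular, Yang \cite[Theorem 4.2]{Yang} expresses the best rate as a minimum over node partitions, for links with equal bandwidth in both directions and schemes that do not mix sum instances. This route needs a min-max theorem and an evaluation of the minimum.

We next describe our results. First, we prove (\ref{eq:main}) in one paragraph for every strongly connected unit-bandwidth network whose symmetries can move any directed link to any other (Theorem~\ref{thm:sym}). This covers the four families together. The closest earlier ideas are the symmetric copies of \cite{JH,SW,Faber} and the folklore fact that averaging a spanning tree over an edge-transitive group loads all edges equally (compare \cite{Godsil}). The former start from a specially built algorithm. The latter balances only the total load, so pipelining and a limit are still needed to get a code. We use the fact that the group balances \emph{each single step} of \emph{any} schedule, so the orbit of the schedule is already a code of the required rate.

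Second, we prove the remaining theorems of \cite{ZS}, so that nothing is imported from that paper. The non-uniform $3$-node cycle is treated without cases, and the cut-set bound by the standard counting argument (see \cite{AFKZ}) in place of mutual information. Theorems~\ref{thm:lp} and~\ref{thm:class} already have short proofs in \cite{ZS}, whose ideas we keep. Two footnotes make explicit hypotheses that are implicit there.

Third, we show that the lower bound in (\ref{eq:main}) is exact for the networks of Theorem~\ref{thm:sym}, which was left open in \cite{ZS} even for three nodes. The converse used (Theorem~\ref{thm:total}) is not needed for the preceding proofs. It is known for schemes that do not mix sum instances \cite{PY,Yang}. Coding across instances is studied in Appendix~B of \cite{Yang}, which we have not been able to consult, so we claim no priority for this converse.

\section{System Model}

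We use the model of \cite{ZS}. There are $K\ge2$ nodes, indexed by $[K]=\{1,\dots,K\}$. Their inputs $W_1,\dots,W_K$ are independent and uniform on $\mathbb F_q^L$. For $i\ne j$, the link $i\to j$ has an integer bandwidth $\beta_{ij}\ge0$, and the network is denoted by $\mathcal N(\vec\beta)$. Links of positive bandwidth are called \emph{edges}.

A code uses the network $N$ times. In each use, node $i$ sends $\beta_{ij}$ symbols of $\mathbb F_q$ to node $j$, computed from $W_i$ and the symbols it received in earlier uses. At the end every node must output
\[
S=W_1+\dots+W_K
\]
with no error, from its input and its received symbols. Each of the $L$ coordinates of $S$ is a \emph{sum instance}. The rate of the code is $L/N$, and $R^*$ is the supremum of the rates of all codes.

\section{Results}

\subsection{Cut-Set Upper Bound}

For $\emptyset\ne\mathcal K\subsetneq[K]$, write $\beta(\mathcal K)=\sum_{i\in\mathcal K,\,j\notin\mathcal K}\beta_{ij}$.

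\begin{theorem}[{\cite[Theorem 1]{ZS}}]\label{thm:cut}
Every network satisfies $R^*\le\overline R\triangleq\min_{\emptyset\ne\mathcal K\subsetneq[K]}\beta(\mathcal K)$.
\end{theorem}

{\it Proof:} Pick $s\in\mathcal K$ and set all inputs except $W_s$ to zero. By induction on time, the $N\beta(\mathcal K)$ symbols leaving $\mathcal K$ determine everything that the nodes outside $\mathcal K$ send and receive. Hence they determine the output $S=W_s$ of those nodes, and $q^L\le q^{N\beta(\mathcal K)}$. \hfill\qed

\subsection{Linear Programming Lower Bound}

Put $M=2(K-1)$. All our codes are built from the usual way of computing one sum with $M$ transmissions.

\begin{definition}[Schedule]
Take a node $r$, a spanning tree directed toward $r$, and a spanning tree directed away from $r$. List the links of the first tree, farthest from $r$ first, and then those of the second, nearest to $r$ first. The resulting list $(e_1,\dots,e_M)$ is a \emph{schedule}. Its \emph{load vector} records how many times each link occurs.
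\end{definition}

A schedule computes one sum instance in $M$ steps. Each node keeps one symbol, initially its input, and at step $t$ the tail of $e_t$ sends its symbol to the head. In the first $K-1$ steps the head adds it to its own, so that $r$ obtains the sum. In the last $K-1$ steps the head overwrites its own, so that every node obtains the sum.

Let $\vec\beta^1,\dots,\vec\beta^Z$ be the load vectors of all schedules. These are the bandwidth vectors of the rooted MAC-BC networks of \cite{ZS}.

\begin{theorem}[{\cite[Theorem 2 and Corollary 2.1]{ZS}}]\label{thm:lp}
Every network satisfies
\begin{equation}\label{eq:lp}
R^*\ge\underline R\triangleq\max\Big\{\sum_z\lambda_z:\ \sum_z\lambda_z\vec\beta^z\le\vec\beta,\ \ \lambda_1,\dots,\lambda_Z\ge0\Big\}.
\end{equation}
Moreover, $\underline R\le\frac1M\sum_{i\ne j}\beta_{ij}$.
\end{theorem}

{\it Proof:} The entries of a load vector sum to $M$, so adding the constraints gives the last claim. The program has integer data, so it has a rational optimal solution, say with common denominator $D$. Group the network uses into frames of $D$ uses. In each of the first $T$ frames start $D\lambda_z$ new instances on schedule $z$, for every $z$, and let every instance take one step per frame. In any frame, each step of schedule $z$ is taken by at most $D\lambda_z$ instances. The traffic is therefore at most $D\sum_z\lambda_z\vec\beta^z\le D\vec\beta$ and fits in the frame. The rate is $\underline R\,T/(T+M-1)$, which tends to $\underline R$. \hfill\qed

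\subsection{A Class of Networks where the Two Bounds Meet}

\begin{theorem}[{\cite[Theorem 3]{ZS}}]\label{thm:class}
Let $\vec\beta=\sum_u\lambda_u\vec\gamma^u$ with $\lambda_u\ge0$, where each $\vec\gamma^u$ is entrywise at least the load vector of some schedule. Suppose that one set $\mathcal K$ has $\gamma^u(\mathcal K)=1$ for all $u$. Then $\underline R=R^*=\overline R=\sum_u\lambda_u$.
\end{theorem}

{\it Remark: The $1$-MAC-BC networks with a common cut-edge $i^*\to j^*$ in \cite{ZS} are the cases $\mathcal K=\{i^*\}$ and $\mathcal K=[K]\setminus\{j^*\}$.}\footnote{The cut-edge must be the only edge leaving $i^*$ in all the networks, or the only edge entering $j^*$ in all of them, as the proof in \cite{ZS} assumes. The two kinds cannot be mixed. Give the bi-directed paths $3,1,2$ and $1,2,3$ bandwidth $1$ on $1\to2$ and bandwidth $3$ on their other edges. Their sum achieves rate $3>2$ along the path $1,3,2$.}

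{\it Proof:} The weights $\lambda_u$ on those schedules are feasible in (\ref{eq:lp}), so $\sum_u\lambda_u\le\underline R\le R^*\le\overline R\le\beta(\mathcal K)=\sum_u\lambda_u$. \hfill\qed

\subsection{Specific Topologies}

\subsubsection{Uniform Complete Networks, Cycles, Rings, and Hypercubes}

\begin{definition}[Arc-Transitive Network]
A network is \emph{arc-transitive} if its edges have unit bandwidth and form a strongly connected directed graph, and some group $\Gamma$ of permutations of the nodes maps edges to edges and can map any edge to any other.
\end{definition}

We first illustrate the code in a small case.

\begin{example}
In the $3$-node uniform complete network, take the schedule that reduces to node $1$ and broadcasts back. Relabeling the nodes in all six ways gives the six columns below.
\[
\begin{array}{c|cccccc}
\text{step }1&2\to1&3\to1&1\to2&3\to2&1\to3&2\to3\\
\text{step }2&3\to1&2\to1&3\to2&1\to2&2\to3&1\to3\\
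\text{step }3&1\to2&1\to3&2\to1&2\to3&3\to1&3\to2\\
\text{step }4&1\to3&1\to2&2\to3&2\to1&3\to2&3\to1
\end{array}
\]
Each column computes one sum. Each row contains every edge once, so it is one network use. The rate is $6/4$.
\end{example}

\begin{theorem}\label{thm:sym}
An arc-transitive network with $K$ nodes and $E$ edges satisfies
\[
\frac{E}{2(K-1)}\le R^*\le\overline R\le\frac EK .
\]
\end{theorem}

{\it Proof:} Some node has at most $E/K$ outgoing edges, so Theorem~\ref{thm:cut} gives the upper bounds. By strong connectivity there is a schedule $(e_1,\dots,e_M)$ consisting of edges. For each $g\in\Gamma$, compute one sum instance by the schedule $(ge_1,\dots,ge_M)$, with all instances taking step $t$ together. As $g$ ranges over $\Gamma$, the edge $ge_t$ equals each edge exactly $|\Gamma|/E$ times, because the elements that send $e_t$ to a given edge form a coset of the stabilizer of $e_t$. So each step takes $|\Gamma|/E$ network uses. This code has $L=|\Gamma|$ and $N=M|\Gamma|/E$, and its rate is $E/M$. \hfill\qed

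{\it Remark: The same schedules solve the linear program. With weight $E/(M|\Gamma|)$ each, they put load $1$ on every edge and meet the last bound of Theorem~\ref{thm:lp}. Hence $\underline R=E/M$ and $\overline R<2\underline R$.}

\begin{corollary}[{\cite[Theorems 4, 5, and 7]{ZS}}]\label{cor:four}
The following networks, with unit bandwidth on every edge, satisfy the bounds in the last column.\footnote{A ring needs $K\ge3$ for its two directed cycles to be distinct. If for $K=2$ they are counted separately, both links have bandwidth $2$, and $R^*=2$ by Theorem~\ref{thm:class}.} The nodes are labeled by $\mathbb Z_K$ in the first three rows, and by $\mathbb Z_2^U$, with unit vectors $\epsilon_1,\dots,\epsilon_U$, in the last.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lllll}
\toprule
Network & Edges & $E$ & $\Gamma$ & Bounds\\
\midrule
Complete & $v\to w$, $v\ne w$ & $K(K-1)$ & all permutations & $\frac K2\le R^*\le K-1$\\
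Cycle & $v\to v+1$ & $K$ & $x\mapsto v+x$ & $\frac K{2(K-1)}\le R^*\le1$\\
Ring, $K\ge3$ & $v\to v\pm1$ & $2K$ & $x\mapsto v\pm x$ & $\frac K{K-1}\le R^*\le2$\\
Hypercube & $v\to v+\epsilon_u$ & $U2^U$ & $x\mapsto v+\sigma^{u-1}x$ & $\frac{2^{U-1}}{2^U-1}U\le R^*\le U$\\
\bottomrule
\end{tabular}
\end{center}
Here $v,w$ range over the nodes, $u\in[U]$, and $\sigma$ is the cyclic shift of coordinates with $\sigma^{u-1}\epsilon_1=\epsilon_u$.
\end{corollary}

{\it Proof:} Each network is strongly connected. The listed maps form a group, preserve the edges, and send the edge $0\to1$ (for the hypercube, $0\to\epsilon_1$) to every listed edge. Apply Theorem~\ref{thm:sym}. \hfill\qed

{\it Remark: In the last three rows $|\Gamma|=E$, so the code computes $E$ sums in exactly $2(K-1)$ network uses.}

\subsubsection{Non-Uniform $3$-Node Cycles}

\begin{theorem}[{\cite[Theorem 6]{ZS}}]\label{thm:three}
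Let $K=3$ and $(\beta_{12},\beta_{23},\beta_{31})=(a,b,c)$, with all other bandwidths zero. Then
\[
\rho\triangleq\min\Big(a,b,c,\frac{a+b+c}4\Big)\le\underline R\le R^*\le\min(a,b,c).
\]
In particular, $R^*=\min(a,b,c)$ when $\min(a,b,c)\le(a+b+c)/4$.
\end{theorem}

{\it Proof:} Theorem~\ref{thm:cut} applied to single nodes gives the upper bound. A walk of four steps around the cycle is a schedule, so $(2,1,1)$, $(1,2,1)$, $(1,1,2)$ are load vectors. The numbers $a-\rho$, $b-\rho$, $c-\rho$ are non-negative and sum to at least $\rho$. Decrease them to non-negative weights $\lambda_1,\lambda_2,\lambda_3$ with sum exactly $\rho$. The total load is then $(\rho+\lambda_1,\rho+\lambda_2,\rho+\lambda_3)\le(a,b,c)$, and Theorem~\ref{thm:lp} applies. \hfill\qed

\subsection{Total Bandwidth Upper Bound}

All seven theorems of \cite{ZS} are now proved. We go on to show that no code can spend fewer than $2(K-1)$ symbols per sum instance.

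\begin{theorem}\label{thm:total}
Every network satisfies $R^*\le\frac1{2(K-1)}\sum_{i\ne j}\beta_{ij}$.
\end{theorem}

{\it Remark: The proof combines the cut-and-paste argument of communication complexity \cite{KN} with the usual chain rule proof of Shearer's inequality \cite{CGFS}. Both are written out.}

{\it Proof:} Fix a code. Let $X_e$ be everything sent on link $e$, let $X=(X_e)_e$, and let $X_{(j)}$ consist of the $X_e$ for which $e$ enters or leaves node $j$. Entropy is in $q$-ary units.

First, $X$ determines the inputs. Suppose that the input tuples $w$ and $w'$ give the same $X$, and run the code on $w$ with one entry $w_s$ replaced by $w'_s$. By induction on time, each node has the same input and received symbols as in one of the two original runs, so $X$ is again the same. A node other than $s$ therefore outputs the same sum as on $w$, which forces $w'_s=w_s$. Since $s$ was arbitrary, $w=w'$. Thus $H(X\mid S)=H(W_1,\dots,W_K\mid S)=(K-1)L$.

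Next, $S$ and $X_{(j)}$ are functions of $W_j$ and the symbols received by $j$. As $H(S)=H(W_j)=L$,
\begin{equation}\label{eq:node}
H(X_{(j)}\mid S)=H(S,X_{(j)})-L\le N\sum_{i\ne j}\beta_{ij}.
\end{equation}
Order the links and put $h_e=H(X_e\mid S,(X_f)_{f<e})$. By the chain rule, and since conditioning cannot increase entropy, the left side of (\ref{eq:node}) is at least the sum of $h_e$ over the links entering or leaving $j$. Every link has two ends, so summing over $j$ gives
\[
N\sum_j\sum_{i\ne j}\beta_{ij}\ \ge\ 2\sum_e h_e\ =\ 2H(X\mid S)\ =\ 2(K-1)L,
\]
which is the required bound on $L/N$. \hfill\qed

Combining this with Theorems~\ref{thm:sym} and~\ref{thm:three} gives the exact rates.

\begin{corollary}
An arc-transitive network has $R^*=E/(2(K-1))$, so the four lower bounds of Corollary~\ref{cor:four} hold with equality. The $3$-node cycle of Theorem~\ref{thm:three} has $R^*=\rho$.
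\end{corollary}

\section{Discussion}

The four uniform rates of \cite{ZS} have a common cause. A sum costs $2(K-1)$ symbols, a network use supplies $E$ symbols, and symmetry lets all of them be used.

On the upper bound side, Theorem~\ref{thm:total} shows that the cut-set bound can be loose. For the $3$-node uniform complete network, which Zhou and Sun singled out as an open case, $R^*=3/2$ while $\overline R=2$. The proof uses zero-error decoding, and we have not treated codes with vanishing error probability.

On the lower bound side, the code of Theorem~\ref{thm:sym} only adds and copies symbols of the same sum instance. Coding across instances therefore gains nothing on arc-transitive networks. We have made no attempt to minimize latency. The arguments here also do not decide whether $R^*=\underline R$ for every directed network.

\begin{thebibliography}{99}
\bibitem{ZS} Y.~Zhou and H.~Sun, ``On the computation rate of All-Reduce,'' arXiv:2602.22482, 2026.
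\bibitem{PY} P.~Patarasuk and X.~Yuan, ``Bandwidth optimal all-reduce algorithms for clusters of workstations,'' \emph{J. Parallel Distrib. Comput.}, vol.~69, 2009.
\bibitem{JH} S.~L.~Johnsson and C.-T.~Ho, ``Optimum broadcasting and personalized communication in hypercubes,'' \emph{IEEE Trans. Comput.}, vol.~38, 1989.
\bibitem{SW} Q.~F.~Stout and B.~Wagar, ``Intensive hypercube communication: Prearranged communication in link-bound machines,'' \emph{J. Parallel Distrib. Comput.}, vol.~10, 1990.
\bibitem{Faber} V.~Faber, ``Global communication algorithms for Cayley graphs,'' arXiv:1305.6349, 2013.
\bibitem{Blink} G.~Wang et al., ``Blink: Fast and generic collectives for distributed ML,'' arXiv:1910.04940, 2019.
\bibitem{Forest} L.~Zhao et al., ``ForestColl: Throughput-optimal collective communications on heterogeneous network fabrics,'' arXiv:2402.06787, 2024.
\bibitem{Dual} N.~Ballan and R.~Cohen, ``DualColl: Throughput-optimal bandwidth-bound collective communications via fractional tree packing,'' arXiv:2610.15704, 2026.
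\bibitem{Yang} R.~Yang, ``A theory of collective communications,'' arXiv:2612.45381.
\bibitem{Godsil} C.~D.~Godsil, ``Equiarboreal graphs,'' \emph{Combinatorica}, vol.~1, 1981.
\bibitem{AFKZ} R.~Appuswamy, M.~Franceschetti, N.~Karamchandani, and K.~Zeger, ``Network coding for computing: Cut-set bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{KN} E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{CGFS} F.~R.~K.~Chung, R.~L.~Graham, P.~Frankl, and J.~B.~Shearer, ``Some intersection theorems for ordered sets and graphs,'' \emph{J. Combin. Theory Ser. A}, vol.~43, 1986.
\end{thebibliography}

\end{document}
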